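\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Sol}{\operatorname{Sol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\prox}{\operatorname{prox}}

\begin{document}
\title{Strong convergence of inertial extragradient algorithms for variational inequalities and fixed point problems: the exact condition on the selection operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tan, Liu and Qin proved that two inertial extragradient algorithms converge in norm to a common solution of a monotone variational inequality and a demicontractive fixed point problem. Their limit is selected by a strongly monotone, Lipschitz continuous operator $S$. We remove both assumptions on $S$. After adding a Tikhonov term and a restart test, at no extra cost in projections or operator evaluations, we prove norm convergence for every continuous monotone $S$ that is bounded on bounded sets, provided a solution exists and the Tikhonov parameter decreases slowly enough. If $S$ has a qualitative property that we call rotundity, one fixed choice of parameters works for all problems, with no error bound, coercivity or bounded feasible set. Rotundity is exactly the right assumption: in dimension at least three, if it fails, then no deterministic or randomized first-order method converges in norm for all problems. It fails even for some strictly monotone linear operators.

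\medskip
\noindent\textbf{Keywords} Hierarchical variational inequality $\cdot$ Demicontractive mapping $\cdot$ Extragradient method $\cdot$ Hybrid steepest descent $\cdot$ Condition $(S)_+$
\end{abstract}

\section{Introduction}
Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and write $P_C$ for the metric projection onto $C$. For $A:H\to H$, denote by $\Omega$ the solution set of the variational inequality
\[
\text{find } x\in C \text{ such that } \langle Ax,y-x\rangle\ge0\quad\forall y\in C. \tag{VIP}
\]
For $T:H\to H$, let $\Gamma=\{x:Tx=x\}$, and put $F=\Omega\cap\Gamma$. The set $F$ may be large, and a third mapping $S:H\to H$, the \emph{selection operator}, is used to choose among its points. With the notation
\[
\Sol(K)=\{x\in K:\langle Sx,y-x\rangle\ge0\ \ \forall y\in K\},
\]
our problem is to
\[
\text{find } x\in\Sol(F). \tag{HVIP}
\]

The standard projection method for (VIP) is Korpelevich's extragradient method \cite{Kor}. Its variants by Tseng \cite{Tseng} and by Censor, Gibali and Reich \cite{CGR} project onto $C$ only once per iteration. Selection over a fixed point set is the purpose of Yamada's hybrid steepest descent method \cite{Yam}. Maing\'e \cite{Mai} combined the two techniques to solve (HVIP) with a demicontractive $T$, and Kraikaew and Saejung \cite{KS} gave a one-projection method for $Sx=x-x^0$. Tan, Liu and Qin \cite{TLQ} added inertia and an adaptive step size:
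\[
\left\{\begin{aligned}
&u^k=x^k+\xi_k(x^k-x^{k-1}),\qquad y^k=P_C(u^k-\psi_kAu^k),\\
&z^k=P_{H_k}(u^k-\psi_kAy^k)\quad\text{or}\quad z^k=y^k-\psi_k(Ay^k-Au^k),\\
&x^{k+1}=(I-\sigma\theta_kS)\big[(1-\varphi_k)z^k+\varphi_kTz^k\big],
\end{aligned}\right. \tag{IEGM}
\]
where $H_k$ is a half-space containing $C$. Their Theorems 3.1 and 3.2 give norm convergence to the solution of (HVIP) when $S$ is $\eta$-strongly monotone and $\kappa$-Lipschitz and $0<\sigma<2\eta/\kappa^2$. Later extensions, such as \cite{UAM}, weaken the monotonicity of $A$ but still select the limit by a contraction or a strongly monotone operator.

For other selection operators, the results we know need extra assumptions or give weaker conclusions. Cegielski, Gibali, Reich and Zalas \cite{CGRZ} drop Lipschitz continuity in $\mathbb R^n$, keeping strong monotonicity near the fixed point set and a coercivity condition. Yamada and Ogura \cite{YO} treat paramonotone Lipschitz operators over bounded fixed point sets, where the distance to the solution set tends to zero. Doubly regularized schemes for nonexpansive $T$ and $I-S$ go back to Maing\'e and Moudafi \cite{MM}, and converge strongly under a H\"older error bound; see Lu, Xu and Yin \cite{LXY}. More recently, Cortild, Marschner and Staudigl \cite{CMS} obtained weak convergence results for averaged iterates when $S$ is monotone and Lipschitz and the domain is bounded. Bo\c t, Chenchene and Hulett \cite{BCH} obtained weak convergence for a convex outer objective under a condition of Attouch--Czarnecki type \cite{AC}. On the negative side, Zhang, Chen, Xu and Zhang \cite{ZCXZ} showed that zero-respecting methods cannot approximate the optimal value of convex bilevel problems within a prescribed number of steps. Their result does not exclude asymptotic convergence.

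This leaves the following question. For which monotone $S$ can one have the conclusion of \cite{TLQ}, that is, norm convergence of the iterates for \emph{all} admissible $C$, $A$ and $T$? We show that these are exactly the rotund operators of Definition~\ref{def:rot}. We modify the last line of (IEGM) and prove three results for continuous monotone $S$ that are bounded on bounded sets.
\begin{enumerate}
\item If $S$ is rotund, the modified algorithms converge in norm whenever (HVIP) has a solution, with parameters that do not depend on $S$, $C$ or $A$ (Theorems~\ref{thm:main} and~\ref{thm:tseng}).
\item For any $S$, they converge in norm once the Tikhonov parameter decreases slowly enough. One explicit choice covers all H\"older and logarithmic error bounds (Corollary~\ref{cor:all}).
\item If $S$ is not rotund and $\dim H\ge3$, no method converges in norm for all problems, even with complete knowledge of $S$ (Theorem~\ref{thm:exact}).
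\end{enumerate}

Section~\ref{sec:pre} collects definitions and auxiliary facts. Section~\ref{sec:main} contains the algorithms, their analysis and the converse theorem. Examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}
We write $\rightharpoonup$ for weak convergence, $\to$ for norm convergence, and $B(x,r)$ for the closed ball with centre $x$ and radius $r$.

\begin{definition}
A mapping $T:H\to H$ with fixed point set $\Gamma\ne\emptyset$ is \emph{$\vartheta$-demicontractive}, $0\le\vartheta<1$, if
\[
\|Tx-p\|^2\le\|x-p\|^2+\vartheta\|x-Tx\|^2\qquad\forall x\in H,\ p\in\Gamma.
\]
The mapping $I-T$ is \emph{demiclosed at zero} if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in\Gamma$. A mapping $S$ is \emph{monotone} if $\langle Sx-Sy,x-y\rangle\ge0$ for all $x,y$.
\end{definition}

\begin{definition}\label{def:rot}
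A monotone mapping $S:H\to H$ is \emph{rotund at} $p$ if
\begin{enumerate}[label=(R\arabic*)]
\item $\langle Sp,x-p\rangle=\langle Sx,x-p\rangle=0$ implies $x=p$;
\item $x_n\rightharpoonup p$ and $\langle Sx_n-Sp,x_n-p\rangle\to0$ imply $x_n\to p$.
\end{enumerate}
It is \emph{rotund} if it is rotund at every $p$ with $Sp\ne0$.
\end{definition}

\begin{remark}
Property (R1) asks for strict monotonicity at $p$ only in directions orthogonal to $Sp$. Property (R2) is Browder's condition $(S)_+$ \cite{Br76} at the point $p$, and is automatic in finite dimension. A strongly monotone mapping is rotund at every point. A rotund mapping is unrestricted at its zeros; for instance, $S=0$ is rotund.
\end{remark}

In the next three lemmas, $A$ is monotone and Lipschitz, $T$ is demicontractive, $I-T$ is demiclosed at zero, and $S$ is monotone and continuous. Then $F$ and $\Sol(F)$ are closed and convex. The set $F$ is the zero set of the residual
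\[
E(z)=\|z-P_C(z-Az)\|+\|z-Tz\|.
\]

\begin{lemma}\label{lem:demi}
If $z_n\rightharpoonup z$ and $E(z_n)\to0$, then $z\in F$.
\end{lemma}
\begin{proof}
The mapping $I-P_C(I-A)$ is demiclosed at zero by \cite{KS} (restated as \cite[Lemma 2.2]{TLQ}), and $I-T$ is so by assumption.
\end{proof}

\begin{lemma}[{\cite{Br66}; see also \cite[Chapter 23]{BC}}]\label{lem:tik}
If $K$ is nonempty, bounded, closed and convex, then $\Sol(K)\ne\emptyset$. Suppose $\Sol(F)\ne\emptyset$ and let $x^0\in H$. For each $\delta>0$ there is a unique $p_\delta\in F$ with
\[
\langle Sp_\delta+\delta(p_\delta-x^0),y-p_\delta\rangle\ge0\qquad\forall y\in F,
\]
and $p_\delta\to P_{\Sol(F)}x^0$ as $\delta\downarrow0$.
\end{lemma}

The next quantity is a localized analogue of the one in the Attouch--Czarnecki condition \cite{AC}. We shall not need it to be summable.

\begin{lemma}\label{lem:omega}
Let $p\in F$ and $g\in H$ satisfy $\langle g,y-p\rangle\ge0$ for all $y\in F$. For an integer $m\ge1$ and $t>0$, put
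\[
\omega_m(t;p,g)=\sup\Big\{\langle g,p-z\rangle-\frac{E(z)^2}{mt}: z\in B(p,m)\Big\}.
\]
Then $0\le\omega_m(t;p,g)\to0$ as $t\downarrow0$.
\end{lemma}
\begin{proof}
Taking $z=p$ gives nonnegativity. If the limit were not zero, there would be $t_n\to0$, $z_n\in B(p,m)$ and $\alpha>0$ with $\langle g,p-z_n\rangle\ge\alpha+E(z_n)^2/(mt_n)$. Then $E(z_n)\to0$. A weak cluster point $z$ of $\{z_n\}$ lies in $F$ by Lemma~\ref{lem:demi} and satisfies $\langle g,p-z\rangle\ge\alpha$, a contradiction.
\end{proof}

\begin{lemma}[{\cite[Chapter 12]{BC}}]\label{lem:moreau}
Let $G:H\to\mathbb R$ be convex and continuous. The minimum defining its Moreau envelope $f(x)=\min_y\{G(y)+\frac12\|x-y\|^2\}$ is attained at a unique point $\prox_Gx$, and $x-\prox_Gx\in\partial G(\prox_Gx)$. The function $f$ is convex, $\nabla f=I-\prox_G$ is $1$-Lipschitz, and $\operatorname{argmin}f=\operatorname{argmin}G$.
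\end{lemma}

\section{Strong convergence of two regularized inertial algorithms}\label{sec:main}
We work under the following conditions.
\begin{enumerate}[label=(C\arabic*)]
\item $A:H\to H$ is monotone and $L$-Lipschitz.
\item $T:H\to H$ is $\vartheta$-demicontractive and $I-T$ is demiclosed at zero.
\item $\Sol(F)\ne\emptyset$.
\item $S:H\to H$ is monotone, continuous and bounded on bounded sets.
\item The numbers $\theta_k>0$, $\zeta_k\ge0$ and $\varepsilon_k\ge0$ satisfy $\theta_k\to0$, $\sum_k\theta_k=\infty$, $\zeta_k/\theta_k\to0$ and $\varepsilon_k\to0$. Moreover, $0<\inf_k\varphi_k\le\sup_k\varphi_k<1-\vartheta$.
\end{enumerate}
When the Tikhonov term is needed, we also assume:
\begin{enumerate}[label=(C\arabic*),start=6]
\item $\{\varepsilon_k\}$ is positive and nonincreasing, $\sum_k\theta_k\varepsilon_k=\infty$, $\theta_k/\varepsilon_k\to0$ and $\zeta_k/(\theta_k\varepsilon_k)\to0$.
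\end{enumerate}
An admissible choice is
\begin{equation}\label{eq:par}
\theta_k=\frac1{k+1},\qquad \zeta_k=\frac1{(k+1)^2},\qquad \varepsilon_k=\frac1{\log(k+2)}.
\end{equation}
Given the starting point $x^0$, we write
\[
x^\dag=P_{\Sol(F)}x^0,\qquad \omega_m(t)=\omega_m(t;x^\dag,Sx^\dag).
\]

\subsection{The regularized inertial subgradient extragradient algorithm}
Steps 1--3 below come from \cite{TLQ}. Step 4 uses a second regularization parameter, as in \cite{MM,LXY}. Step 5 is the expanding truncation that Chen and Zhu \cite{CZ} introduced in stochastic approximation.

\begin{algo}\label{alg:1}
\textbf{Initialization.} Choose $\xi,\psi_1,R_1>0$, $\phi\in(0,1)$ and $x^0,x^1\in H$. For $k\ge1$ perform the following steps.

\noindent\textbf{Step 1.} Set $u^k=x^k+\xi_k(x^k-x^{k-1})$, where $\xi_k=\min\{\xi,\zeta_k/\|x^k-x^{k-1}\|\}$ if $x^k\ne x^{k-1}$, and $\xi_k=\xi$ otherwise.

\noindent\textbf{Step 2.} Set $y^k=P_C(u^k-\psi_kAu^k)$. Put $\psi_{k+1}=\min\{\psi_k,\phi\|u^k-y^k\|/\|Au^k-Ay^k\|\}$ if $Au^k\ne Ay^k$, and $\psi_{k+1}=\psi_k$ otherwise.

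\noindent\textbf{Step 3.} Set $z^k=P_{H_k}(u^k-\psi_kAy^k)$, where $H_k=\{x:\langle u^k-\psi_kAu^k-y^k,x-y^k\rangle\le0\}$.

\noindent\textbf{Step 4.} Set $q^k=(1-\varphi_k)z^k+\varphi_kTz^k$ and
\[
w^k=q^k-\theta_k\big(Sq^k+\varepsilon_k(q^k-x^0)\big).
\]
\noindent\textbf{Step 5.} If $\|w^k-x^0\|\le R_k$, set $x^{k+1}=w^k$ and $R_{k+1}=R_k$. Otherwise \emph{restart}: set $x^{k+1}=x^0$ and $R_{k+1}=2R_k$.
\end{algo}

A restart does not reset the counter $k$. Step 1 gives $\|u^k-x^k\|\le\zeta_k$. Put
\[
d_k=\|x^k-x^\dag\|,\qquad r_k=\|u^k-y^k\|+\|z^k-y^k\|+\|z^k-Tz^k\|.
\]
Then
\begin{equation}\label{eq:close}
\|q^k-z^k\|\le r_k,\qquad \|q^k-x^k\|\le r_k+\zeta_k.
\end{equation}
The first lemma gathers standard extragradient estimates; compare \cite{CGR,TLQ}.

\begin{lemma}\label{lem:low}
Assume (C1)--(C5). There are $c,c'>0$ and $k_0$ such that, for $k\ge k_0$ and $p\in F$,
\[
\|z^k-p\|\le\|u^k-p\|,\qquad \|q^k-p\|^2\le\|u^k-p\|^2-2cr_k^2,\qquad E(z^k)\le c'r_k.
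\]
\end{lemma}
\begin{proof}
The sequence $\{\psi_k\}$ is nonincreasing and bounded below by $\psi=\min\{\psi_1,\phi/L\}$, so $\psi_k/\psi_{k+1}\to1$. Put $\nu=(1+\phi)/2$. By Step 2, for all large $k$,
\begin{equation}\label{eq:nu}
\psi_k\|Au^k-Ay^k\|\le\nu\|u^k-y^k\|.
\end{equation}
We omit the superscript $k$. Since $p\in C\subset H_k$ and $\langle Ay,y-p\rangle\ge0$,
\begin{align*}
\|z-p\|^2&\le\|u-p\|^2-\|u-z\|^2+2\psi_k\langle Ay,p-z\rangle\\
&\le\|u-p\|^2-\|u-y\|^2-\|z-y\|^2+2\langle u-\psi_kAy-y,z-y\rangle.
\end{align*}
As $z\in H_k$, the last term is at most $2\psi_k\langle Au-Ay,z-y\rangle\le2\nu\|u-y\|\|z-y\|$. Hence
\begin{equation}\label{eq:eg}
\|z-p\|^2\le\|u-p\|^2-(1-\nu)\big(\|u-y\|^2+\|z-y\|^2\big).
\end{equation}
Demicontractivity gives $\|q-p\|^2\le\|z-p\|^2-\varphi_k(1-\vartheta-\varphi_k)\|z-Tz\|^2$. The first two assertions follow, with $6c=\min\{1-\nu,\inf_k\varphi_k(1-\vartheta-\varphi_k)\}$.

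The vector $(u-y)/\psi_k-Au$ is normal to $C$ at $y$, so $y=P_C(y+(u-y)/\psi_k-Au)$. Since $P_C$ is nonexpansive,
\[
\|z-P_C(z-Az)\|\le2\|z-y\|+\psi^{-1}\|u-y\|+L\|u-z\|.
\]
This gives the third assertion with $c'=2+\psi^{-1}+L$.
\end{proof}

We enlarge $k_0$ so that $\zeta_k\le1$ for $k\ge k_0$.

\begin{lemma}\label{lem:step}
Assume (C1)--(C5) and fix $\rho>0$. There are $Q>0$ and an integer $m$ such that the following hold whenever $k\ge k_0$, $d_k\le\rho$ and $p\in F\cap B(x^\dag,\rho)$. The points $z^k,q^k$ lie in $B(x^\dag,\rho+1)$, and
\begin{equation}\label{eq:basic}
\|w^k-p\|^2\le\|x^k-p\|^2-2cr_k^2-2\theta_k\langle Sq^k+\varepsilon_k(q^k-x^0),q^k-p\rangle+Q(\zeta_k+\theta_k^2).
\end{equation}
If $\langle g,y-p\rangle\ge0$ for all $y\in F$, then also
\begin{equation}\label{eq:normal}
2\theta_k\langle g,p-q^k\rangle\le cr_k^2+2\theta_k\omega_m(\theta_k;p,g)+2c^{-1}\|g\|^2\theta_k^2.
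\end{equation}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:low}, applied at $x^\dag$, locates $z^k$ and $q^k$. By (C4), the vectors $Sq^k+\varepsilon_k(q^k-x^0)$ are therefore bounded uniformly over the indices considered. To get \eqref{eq:basic}, expand $\|w^k-p\|^2$, apply Lemma~\ref{lem:low}, and use $\|u^k-p\|^2\le\|x^k-p\|^2+(4\rho+1)\zeta_k$.

Take $m\ge\max\{2\rho+1,4c'^2/c\}$. Then $z^k\in B(p,m)$, so
\[
2\theta_k\langle g,p-z^k\rangle\le2\theta_k\omega_m(\theta_k;p,g)+\tfrac2mE(z^k)^2\le2\theta_k\omega_m(\theta_k;p,g)+\tfrac c2r_k^2.
\]
Adding $2\theta_k\langle g,z^k-q^k\rangle\le2\theta_k\|g\|r_k\le\frac c2r_k^2+2c^{-1}\|g\|^2\theta_k^2$ gives \eqref{eq:normal}.
\end{proof}

\begin{theorem}\label{thm:main}
Assume (C1)--(C5) and one of the following:
\begin{enumerate}[label=(\alph*)]
\item $S$ is rotund and (C6) holds;
\item $S$ is rotund at every point of $F$ (here $\varepsilon_k\equiv0$ is allowed);
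\item (C6) holds and $\omega_m(\theta_k)/\varepsilon_k\to0$ for every $m$.
\end{enumerate}
Then Algorithm~\ref{alg:1} restarts only finitely often, and $x^k\to x^\dag=P_{\Sol(F)}x^0$ in norm.
\end{theorem}

\begin{proof}
Claims 1 and 2 treat case (c), Claims 3 and 4 treat case (b), and Claim 5 reduces (a) to these two. Once $\rho$ is fixed, the $o(\cdot)$ terms below refer to $k\to\infty$ through indices with $d_k\le\rho$.

\medskip
\noindent\textbf{Claim 1.} \emph{Assume (c). For all $\rho,\alpha>0$ there is $\delta>0$ such that the functions
\[
V_k(x)=\|x-x^\dag\|^2+\frac{\varepsilon_k}{\delta}\|x-p_\delta\|^2
\]
satisfy, for all large $k$ with $d_k\le\rho$,}
\begin{equation}\label{eq:lyap}
V_{k+1}(w^k)\le(1-\theta_k\varepsilon_k)V_k(x^k)+3\alpha\theta_k\varepsilon_k.
\end{equation}
By Lemma~\ref{lem:tik}, $p_\delta\to x^\dag$. We can thus fix $\delta$ so that $\|p_\delta-x^\dag\|\le\rho$ and
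\begin{equation}\label{eq:delta}
\langle q-x^0,q-x^\dag\rangle-\langle p_\delta-x^0,q-p_\delta\rangle\ge\|q-x^\dag\|^2-\alpha\qquad\forall q\in B(x^\dag,\rho+1).
\end{equation}
Apply \eqref{eq:basic} with $p=x^\dag$. Use $\langle Sq^k,q^k-x^\dag\rangle\ge\langle Sx^\dag,q^k-x^\dag\rangle$, and then \eqref{eq:normal} with $g=Sx^\dag$. By (c),
\[
\|w^k-x^\dag\|^2\le d_k^2-cr_k^2-2\theta_k\varepsilon_k\langle q^k-x^0,q^k-x^\dag\rangle+o(\theta_k\varepsilon_k).
\]
Next take $p=p_\delta$ and $g=Sp_\delta+\delta(p_\delta-x^0)$. Monotonicity gives
\[
\langle Sq^k,q^k-p_\delta\rangle\ge\langle g,q^k-p_\delta\rangle-\delta\langle p_\delta-x^0,q^k-p_\delta\rangle.
\]
Hence \eqref{eq:basic}, \eqref{eq:normal} and Lemma~\ref{lem:omega} yield
\[
\|w^k-p_\delta\|^2\le\|x^k-p_\delta\|^2+2\theta_k\delta\langle p_\delta-x^0,q^k-p_\delta\rangle+o(\theta_k).
\]
Multiply this by $\varepsilon_k/\delta$, add the estimate at $x^\dag$, and use \eqref{eq:delta}:
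\[
V_k(w^k)\le V_k(x^k)-cr_k^2-2\theta_k\varepsilon_k\|q^k-x^\dag\|^2+2\alpha\theta_k\varepsilon_k+o(\theta_k\varepsilon_k).
\]
By \eqref{eq:close}, $2\|q^k-x^\dag\|^2\ge d_k^2-4r_k^2-4\zeta_k^2=V_k(x^k)-4r_k^2-o(1)$. Also $4\theta_k\varepsilon_k\le c$ for large $k$, and $V_{k+1}\le V_k$. This proves \eqref{eq:lyap}.

\medskip
\noindent\textbf{Claim 2.} \emph{The theorem holds in case (c).}

Use Claim 1 with $\rho=\|x^0-x^\dag\|+2$ and $\alpha=1$. For large $k$ we have $V_k(x^0)\le\rho^2$. Since $3\le\rho^2$, \eqref{eq:lyap} shows that $V_k(x^k)\le\rho^2$ implies $V_{k+1}(w^k)\le\rho^2$. So after any sufficiently late restart, induction gives $V_k(x^k)\le\rho^2$ and $\|w^k-x^0\|\le2\rho$ for all later $k$. Each restart doubles $R_k$, so there are only finitely many restarts.

It follows that $\{R_k\}$ and $\{x^k\}$ are bounded and that $x^{k+1}=w^k$ eventually. Apply Claim 1 again, with $\rho>\sup_kd_k$ and any $\alpha>0$. For large $k$,
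\[
V_{k+1}(x^{k+1})-3\alpha\le(1-\theta_k\varepsilon_k)\big(V_k(x^k)-3\alpha\big).
\]
Since $\sum_k\theta_k\varepsilon_k=\infty$, we get $\limsup_kd_k^2\le3\alpha$. Hence $d_k\to0$.

\medskip
We turn to case (b). The usual one-step argument gives $\langle Sq^k,q^k-x^\dag\rangle\to0$ along a subsequence. This does not allow us to use (R2), because the weak limit of that subsequence is not known to be $x^\dag$. We instead choose an extremal weak cluster point and follow the iterates backwards from it.

For fixed $\rho$, Lemmas~\ref{lem:step} and~\ref{lem:omega} and monotonicity give
\begin{equation}\label{eq:A}
\|w^k-x^\dag\|^2\le d_k^2-cr_k^2+o(\theta_k).
\end{equation}
Moreover, by \eqref{eq:basic} there is $Q'=Q'(\rho)$ such that, uniformly in $p\in F\cap B(x^\dag,\rho)$,
\begin{equation}\label{eq:B}
\|w^k-p\|^2-\|x^k-p\|^2\le-2\theta_k\langle Sq^k,q^k-p\rangle+o(\theta_k)\le Q'\theta_k.
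\end{equation}
Write $t(l,n)=\sum_{k=l}^{n-1}\theta_k$. For $d>0$ and an integer $j\ge1$, let $N_j(d)$ be the set of indices $n$ for which there is an index $m\in[j,n]$ such that iterations $m,\dots,n-1$ contain no restart and
\[
t(m,n)\ge j,\qquad \max_{m\le k\le n}d_k\le d+\tfrac1j,\qquad d_n\ge d-\tfrac1j.
\]
These sets decrease as $j$ increases.

\medskip
\noindent\textbf{Claim 3.} \emph{Assume (b). For every $d>0$, some $N_j(d)$ is empty.}

Suppose that none is empty. Translate so that $x^\dag=0$, and take $\rho=d+1$. Call $\{n_i\}$ a \emph{peak sequence} if, for every $j$, $n_i\in N_j(d)$ for all large $i$. Along a peak sequence, $\|x^{n_i}\|\to d$.

Let $Y$ be the set of weak limits of $\{x^{n_i}\}$ along peak sequences. All $x^k$ and $q^k$ lie in a separable closed subspace, whose balls are weakly compact and weakly metrizable. Hence $Y$ is the intersection over $j$ of the weak closures of $\{x^n:n\in N_j(d)\}$. In particular, $Y$ is nonempty and weakly compact.

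We first verify the following property.
\begin{itemize}
\item[(P)] If $\{n_i\}$ is a peak sequence, $l_i\le n_i$ and $t(l_i,n_i)$ is bounded, then $\{l_i\}$ is a peak sequence and $\sum_{k=l_i}^{n_i-1}r_k^2\to0$.
\end{itemize}
Choose $j_i\to\infty$ with $n_i\in N_{j_i}(d)$ for large $i$, and let $m_i$ be the corresponding initial indices. Since $t(m_i,n_i)\to\infty$, we have $m_i<l_i$ eventually and $t(m_i,l_i)\to\infty$. Summing \eqref{eq:A} gives
\[
c\sum_{k=l_i}^{n_i-1}r_k^2\le d_{l_i}^2-d_{n_i}^2+o(1).
\]
As $\limsup_id_{l_i}\le d=\lim_id_{n_i}$, the sum tends to zero and $d_{l_i}\to d$. This proves (P).

Take $l_i=n_i-1$ in (P). Then $r_{l_i}\to0$, so $E(z^{l_i})\to0$ and $x^{n_i}-z^{l_i}=w^{l_i}-z^{l_i}\to0$. By Lemma~\ref{lem:demi}, $Y\subset F$.

Now let $y$ be an element of $Y$ of \emph{least norm}, and let $x^{n_i}\rightharpoonup y$ along a peak sequence. Fix $s>0$. For large $i$, let $l_i$ be the largest index with $t(l_i,n_i)\ge s$. Then $l_i\to\infty$ and $t(l_i,n_i)\to s$. By (P), after passing to a subsequence, $x^{l_i}\rightharpoonup y_s\in Y$. The point $y_s/2$ lies in $F$, because $F$ is convex and contains $0$. Summing \eqref{eq:B} with $p=y_s/2$, we obtain
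\begin{align*}
\limsup_i\,2\sum_{k=l_i}^{n_i-1}\theta_k\langle Sq^k,q^k-y_s/2\rangle
&\le\lim_i\big(\|x^{l_i}-y_s/2\|^2-\|x^{n_i}-y_s/2\|^2\big)\\
&=\langle y,y_s\rangle-\|y_s\|^2\le0,
\end{align*}
where the last step uses $\|y\|\le\|y_s\|$. The weights sum to at least $s$, so there are $k_i\in[l_i,n_i-1]$ with
\begin{equation}\label{eq:good}
\limsup_i\,\langle Sq^{k_i},q^{k_i}-y_s/2\rangle\le0.
\end{equation}
By (P) and \eqref{eq:close}, $\{k_i\}$ is a peak sequence and $q^{k_i}-x^{k_i}\to0$. Thus $\|q^{k_i}\|\to d$ and, along a further subsequence, $q^{k_i}\rightharpoonup y_s'\in Y$.

Both $y_s'$ and $y_s$ are close to $y$. Indeed, sum the outer inequality in \eqref{eq:B} from $k_i$ to $n_i-1$ with $p=y_s'$, and let $i\to\infty$. This gives
\[
\|y_s'-y\|^2+\|y_s'\|^2-\|y\|^2=2\|y_s'\|^2-2\langle y,y_s'\rangle\le Q's.
\]
Since $y$ has least norm, $\|y_s'-y\|^2\le Q's$. Starting the sum at $l_i$, with $p=y_s$, gives $\|y_s-y\|^2\le Q's$ in the same way.

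Let $s=1/j$ and select one term $v_j=q^{k_i}$ with $i$ large for each $j$. By \eqref{eq:good}, weak metrizability and (C4), the selection can be made so that
\[
v_j\rightharpoonup y,\qquad\|v_j\|\to d,\qquad\limsup_j\big(\langle Sv_j,v_j\rangle+\langle Sv_j,v_j-y\rangle\big)\le0.
\]
On the other hand, $S$ is monotone, $0\in\Sol(F)$ and $y\in F$, so
\[
\liminf_j\langle Sv_j,v_j\rangle\ge\langle S0,y\rangle\ge0,\qquad
\liminf_j\langle Sv_j,v_j-y\rangle\ge\lim_j\langle Sy,v_j-y\rangle=0.
\]
Therefore both $\langle Sv_j,v_j\rangle$ and $\langle Sv_j,v_j-y\rangle$ tend to zero, and $\langle S0,y\rangle=0$. Property (R2) at $y$ gives $v_j\to y$. Hence $\|y\|=d>0$ and $\langle Sy,y\rangle=0$. This contradicts (R1) at $0$.

\medskip
\noindent\textbf{Claim 4.} \emph{The theorem holds in case (b).}

Suppose there are infinitely many restarts, and put $d=\|x^0-x^\dag\|+1$. Let $m$ be a large index immediately following a restart, so that $x^m=x^0$ and $R_m\ge2d+1$. A later restart occurs, so there is a first $k\ge m$ with $\|w^k-x^\dag\|>d$. Iterations $m,\dots,k-1$ contain no restart, and $d_m,\dots,d_k\le d$. By \eqref{eq:A}, $\|w^k-x^\dag\|\le d+o(1)$ as $m\to\infty$. So iteration $k$ is not a restart either, and $d<d_{k+1}\le d+o(1)$. Summing \eqref{eq:A} gives
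\[
1\le d^2-(d-1)^2\le d_{k+1}^2-d_m^2\le o(1)\,t(m,k+1).
\]
Thus $t(m,k+1)\to\infty$, and every $N_j(d)$ is nonempty. This contradicts Claim 3.

Consequently there are finitely many restarts and $\{x^k\}$ is bounded. If $d=\limsup_kd_k$ were positive, every $N_j(d)$ would again be nonempty, because $\sum_k\theta_k=\infty$. Hence $d_k\to0$.

\medskip
\noindent\textbf{Claim 5.} \emph{Case (a) implies (b) or (c).}

If $Sx^\dag=0$, then $\omega_m\equiv0$ and (c) holds. Suppose $Sx^\dag\ne0$. If some $y\in F$ had $Sy=0$, then
\[
0\le\langle Sx^\dag,y-x^\dag\rangle\le\langle Sy,y-x^\dag\rangle=0,
\]
and (R1) at $x^\dag$ would give $y=x^\dag$, which is impossible. So $S$ has no zero in $F$, and (b) holds.
\end{proof}

Case (b) applies to the algorithm of \cite{TLQ} with no modification.

\begin{corollary}\label{cor:old}
Assume (C1)--(C5), and let $S$ be rotund at every point of $F$. For any $\sigma>0$, every bounded sequence generated by the subgradient version of (IEGM), with $\xi_k$ and $\psi_k$ as in Steps 1 and 2, converges in norm to $x^\dag$.
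\end{corollary}
\begin{proof}
Such a sequence is generated by Algorithm~\ref{alg:1} with $\varepsilon_k\equiv0$, with $\sigma\theta_k$ in place of $\theta_k$, and with $R_1>\sup_k\|x^k-x^0\|$.
\end{proof}

Case (c) needs no rotundity.

\begin{corollary}\label{cor:all}
Assume (C1)--(C4), and let $\theta_k,\zeta_k,\varphi_k$ satisfy (C5).
\begin{enumerate}[label=(\roman*)]
\item There is a positive sequence $\bar\varepsilon_k\to0$ such that Algorithm~\ref{alg:1} converges in norm to $x^\dag$ for every nonincreasing $\varepsilon_k\to0$ with $\varepsilon_k\ge\bar\varepsilon_k$.
\item Suppose that on each bounded set $\dist(z,F)\le\beta E(z)^\gamma$ for some $\beta,\gamma>0$. Then the choice \eqref{eq:par} gives $x^k\to x^\dag$.
\item Suppose only that on each bounded set $\dist(z,F)\le\beta|\log E(z)|^{-\gamma}$ whenever $0<E(z)\le\frac12$, for some $\beta,\gamma>0$. Then \eqref{eq:par}, with $\varepsilon_k$ replaced by $1/\log\log(k+16)$, gives $x^k\to x^\dag$.
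\end{enumerate}
\end{corollary}
\begin{proof}
For (i), put
\[
\bar\varepsilon_k=\max\bigg\{\sqrt{\theta_k},\ \sqrt{\zeta_k/\theta_k},\ \frac1{\theta_1+\dots+\theta_k},\ \Big(\sum_{m\ge1}2^{-m}\min\{1,\omega_m(\theta_k)\}\Big)^{1/2}\bigg\}.
\]
This tends to zero by (C5) and Lemma~\ref{lem:omega}. The first three entries ensure (C6), since $\sum_k\theta_k/(\theta_1+\dots+\theta_k)=\infty$ by the Abel--Dini theorem. The last gives $\omega_m(\theta_k)\le2^m\varepsilon_k^2$ for large $k$. So case (c) applies.

For (ii) and (iii), only points with $E(z)^2\le m^2\|Sx^\dag\|t$ can contribute a positive value to $\omega_m(t)$. Also $\langle Sx^\dag,x^\dag-z\rangle\le\|Sx^\dag\|\dist(z,F)$. Hence $\omega_m(t)=O(t^{\gamma/2})$ in (ii) and $\omega_m(t)=O(|\log t|^{-\gamma})$ in (iii). Again case (c) applies.
\end{proof}

\subsection{The regularized inertial Tseng extragradient algorithm}
The second algorithm replaces the half-space projection by a forward step.

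\begin{algo}\label{alg:2}
Proceed as in Algorithm~\ref{alg:1}, with Step 3 replaced by
\[
z^k=y^k-\psi_k(Ay^k-Au^k).
\]
\end{algo}

\begin{lemma}\label{lem:tseng}
Lemma~\ref{lem:low} holds for Algorithm~\ref{alg:2}.
\end{lemma}
\begin{proof}
Only \eqref{eq:eg} depended on Step 3. Omit the superscript $k$. Since $u-z=(u-\psi_kAu-y)+\psi_kAy$, we have $\langle u-z,y-p\rangle\ge0$ for $p\in F$. Therefore
\[
\|z-p\|^2-\|u-p\|^2=\|z-y\|^2-\|u-y\|^2-2\langle u-z,y-p\rangle\le\|z-y\|^2-\|u-y\|^2.
\]
By \eqref{eq:nu}, $\|z-y\|\le\nu\|u-y\|$. The right-hand side is thus at most $-\frac{1-\nu^2}{1+\nu^2}(\|u-y\|^2+\|z-y\|^2)$. As $\frac{1-\nu^2}{1+\nu^2}\ge1-\nu$, \eqref{eq:eg} follows.
\end{proof}

\begin{theorem}\label{thm:tseng}
Theorem~\ref{thm:main} and Corollary~\ref{cor:all} hold for Algorithm~\ref{alg:2}, and Corollary~\ref{cor:old} holds for the Tseng version of (IEGM).
\end{theorem}
\begin{proof}
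Their proofs use Step 3 only through Lemma~\ref{lem:low}, which Lemma~\ref{lem:tseng} supplies.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Under the hypotheses of \cite{TLQ}, $S$ is rotund everywhere, (C3) holds, and the iterates of (IEGM) are bounded (Claim 1 in their proofs). So Corollary~\ref{cor:old} and Theorem~\ref{thm:tseng} contain their two theorems, subject to the next item.
\item The condition on $\varphi_k$ is stated in \cite{TLQ} as $\varphi_k\in(a,1-\vartheta)$, but their Claim 4 uses $\sup_k\varphi_k<1-\vartheta$, as in (C5). This bound cannot be omitted. Take $H=C=\mathbb R$, $A=0$, $T=-I$, $Sx=x-1$, $\sigma=1$, $\varphi_k=1-2^{-k}$ and $\zeta_k=2^{-k}$. Let $\theta_k$ be $(k+1)^{-1}$ for even $k$ and $(k+1)^{-2}$ for odd $k$. Then $b_k=(-1)^{k+1}x^k$ satisfies $b_{k+1}=(1-\theta_k)b_k+\theta_k$ up to absolutely summable errors. Hence $b_k\to1$ and $\{x^k\}$ diverges.
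\item Monotonicity of $A$ enters only through Lemma~\ref{lem:demi} and the inequality $\langle Ay,y-p\rangle\ge0$ for $y\in C$, $p\in\Omega$, which also makes $\Omega$ convex. The results therefore extend to every Lipschitz pseudomonotone $A$ for which Lemma~\ref{lem:demi} holds.
\end{enumerate}
\end{remark}

\subsection{Necessity of rotundity}
The threshold $\bar\varepsilon_k$ in Corollary~\ref{cor:all}(i) depends on the problem. We now show that, for a non-rotund $S$, no adaptive rule and no other algorithm can avoid such dependence.

Let $\mathcal F$ be the class of convex functions $f:H\to\mathbb R$ with $1$-Lipschitz gradient and a nonempty bounded set of minimizers. For $f\in\mathcal F$ the mapping $I-\nabla f$ is nonexpansive. So both $(C,A,T)=(H,\nabla f,I)$ and $(C,A,T)=(H,0,I-\nabla f)$ satisfy (C1)--(C3), with $F=\operatorname{argmin}f$.

At stage $j=1,2,\dots$, a \emph{method} chooses a query $s^j\in H$, receives $f(s^j)$ and $\nabla f(s^j)$, and produces an output $\hat x^j\in H$. Queries and outputs are functions of the answers received so far and possibly of a random seed; in the latter case they are assumed measurable. The method may depend on $S$ in any way, and no span condition is imposed.

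\begin{theorem}\label{thm:exact}
Let $\dim H\ge3$ and let $S$ satisfy (C4). The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $S$ is rotund.
\item For all $C,A,T$ satisfying (C1)--(C3) and all parameters satisfying (C5) and (C6), Algorithms~\ref{alg:1} and~\ref{alg:2} converge in norm to $P_{\Sol(F)}x^0$.
\item There is a method whose outputs, for every $f\in\mathcal F$, converge almost surely in norm to a point of $\Sol(\operatorname{argmin}f)$.
\end{enumerate}
\end{theorem}

The proof needs a set whose solutions can be moved by a fixed distance through arbitrarily small enlargements. For a bounded closed convex set $K$ and $e\in H$, write $K[e]=\operatorname{conv}(K\cup\{e\})$. This set is again bounded, closed and convex.

\begin{lemma}\label{lem:geo}
Let $\dim H\ge3$, and let $S$ satisfy (C4), have $S0\ne0$ and fail to be rotund at $0$. There are $r>0$, a closed subspace $W$ of codimension two, and a bounded closed convex set $K$ with $0\in K\subset W$, with the following property. For every $\delta>0$, the set $K+B(0,\delta)$ contains closed balls $B^-$ and $B^+$ of positive radius such that
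\[
\|x\|\le r/4\quad\forall e\in B^-,\ x\in\Sol(K[e]),\qquad
\|x\|\ge3r/4\quad\forall e\in B^+,\ x\in\Sol(K[e]).
\]
\end{lemma}
\begin{proof}
Rescale $S$ so that $v=S0$ has norm one. We take $r$ so small that $\|Sx-v\|\le\frac1{100}$ on $B(0,2r)$; it may be decreased below. For $b\in K$ put $\gap(b)=\sup_{y\in K}\langle Sb,b-y\rangle$.

\medskip
\noindent\textbf{Claim 1.} \emph{One can choose $W\subset v^\perp$, $K\subset W\cap B(0,r)$ and $b_n\in K$ with $\|b_n\|=r$ and $\gap(b_n)\to0$.}

Suppose (R1) fails, so that $\langle v,x\rangle=\langle Sx,x\rangle=0$ for some $x\ne0$. By monotonicity, $\langle S(tx),x\rangle=0$ for $t\in[0,1]$. Take $r\le\|x\|$, $b_n=rx/\|x\|$ and $K=[0,b_1]$. Then $\gap(b_n)=0$. Since $\dim H\ge3$, some $W\subset v^\perp$ of codimension two in $H$ contains $x$.

Suppose (R2) fails. After passing to a subsequence and decreasing $r$, we have $x_n\rightharpoonup0$, $\|x_n\|\ge2r$ and $\langle Sx_n-v,x_n\rangle\to0$. Put $h_n=2rx_n/\|x_n\|$. Then $h_n\rightharpoonup0$ and, by monotonicity along rays, $\langle Sh_n-v,h_n\rangle\to0$. Let $W\subset v^\perp$ be any closed subspace of codimension two in $H$. Since $W^\perp$ is finite-dimensional, $h_n-P_Wh_n\to0$. Discard finitely many terms and put
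\[
b_n=rP_Wh_n/\|P_Wh_n\|,\qquad g_n=Sb_n-v.
\]
Then $b_n\rightharpoonup0$ and $h_n-2b_n\to0$. Monotonicity gives
\[
0\le\langle g_n,b_n\rangle=\langle g_n,h_n-b_n\rangle+o(1)\le\langle Sh_n-v,h_n-b_n\rangle+o(1)=\tfrac12\langle Sh_n-v,h_n\rangle+o(1),
\]
so $\langle g_n,b_n\rangle\to0$. For $h\in H$ and $t>0$, the inequality $\langle Sb_n-S(th),b_n-th\rangle\ge0$ now yields $\limsup_n\langle g_n,h\rangle\le\langle S(th)-v,h\rangle$. Letting $t\downarrow0$ shows that $g_n\rightharpoonup0$.

Both sequences are weakly null, so we can select a subsequence inductively such that $|\langle g_n,b_l\rangle|\le1/\max\{n,l\}$ for $n\ne l$. Let $K$ be the closed convex hull of $\{0,b_1,b_2,\dots\}$. Since $v\perp K$,
\[
\gap(b_n)=\sup_{y\in K}\langle g_n,b_n-y\rangle\le\langle g_n,b_n\rangle+1/n\to0.
\]

\noindent\textbf{Claim 2.} \emph{Let $0<s\le r/100$, let $b\in K$ have $\gap(b)\le s/100$, and let $e=b-sv'$ with $\|v'-v\|\le\frac1{100}$. Then $\Sol(K[e])\subset B(b,r/4)$.}

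We have $K[e]\subset B(0,2r)$, and $0.97\le\langle Sx,v'\rangle\le1.03$ on this ball. Let $x=(1-\lambda)y+\lambda e\in\Sol(K[e])$, with $y\in K$ and $\lambda\in[0,1]$. Then $x=\bar x-\lambda sv'$, where $\bar x=(1-\lambda)y+\lambda b\in K$. By monotonicity,
\begin{align*}
0\le\langle Sx,e-x\rangle&=\langle Sx,b-x\rangle-s\langle Sx,v'\rangle\\
&\le\langle Sb,b-\bar x\rangle+\lambda s\langle Sb,v'\rangle-s\langle Sx,v'\rangle\le s(0.01+1.03\lambda-0.97).
\end{align*}
Hence $\lambda\ge0.9$, and $\|x-b\|\le0.1\cdot2r+1.01s\le r/4$.

\medskip
Finally, fix $s\le\min\{r/100,\delta/2\}$ and choose $n$ with $\gap(b_n)\le s/100$. Note that $\gap(0)=0$. By Claim 2, the balls $B^-=B(-sv,s/100)$ and $B^+=B(b_n-sv,s/100)$ have the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Theorems~\ref{thm:main} and~\ref{thm:tseng} give (i)$\Rightarrow$(ii). For (ii)$\Rightarrow$(iii), run Algorithm~\ref{alg:1} on $(H,0,I-\nabla f)$.

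Suppose that (iii) holds and (i) fails. After a translation, Lemma~\ref{lem:geo} applies. We use the resisting oracle technique of Nemirovsky and Yudin \cite{NY} to build one function on which the method does not converge.

\medskip
\noindent\textbf{Construction.} We choose nonrandom points $e_j$, radii $\delta_j>0$ (with $\delta_0=1$) and weights $1=\alpha_1\ge\alpha_2\ge\dots>0$. Put
\[
D_j=K[e_j]+B(0,\delta_j),\qquad G_j=\max_{i\le j}\alpha_i\dist(\cdot,D_i)^2,
\]
and let $f_j$ be the Moreau envelope of $G_j$. In the \emph{simulated run}, the $j$th query $s^j$ is answered using $f_j$. Thus the law of $s^j$ is determined before stage $j$.

The stages are grouped into consecutive phases with signs $-,+,-,\dots$; their lengths are fixed below. If $j$ begins a phase of sign $\pm$, let $B_j$ be the ball $B^\pm$ of Lemma~\ref{lem:geo} for $\delta=\delta_{j-1}/2$. Otherwise let $B_j=B(e_{j-1},\delta_{j-1})$.

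If $x\in K[e]\setminus K$, then $P_{W^\perp}x$ is a positive multiple of $P_{W^\perp}e$. The interior of $B_j$ contains uncountably many points whose projections lie on distinct open rays of the plane $W^\perp$. The corresponding sets $K[e]\setminus K$ are pairwise disjoint. So there is $e_j$ in the interior of $B_j$ with $\mathbb P(s^j\in K[e_j]\setminus K)=0$. As $K[e_j]$ is closed, we can then choose $\delta_j\le\delta_{j-1}/2$ with
\[
B(e_j,\delta_j)\subset B_j,\qquad\mathbb P(s^j\in D_j\setminus K)\le2^{-j}/20.
\]
We have $K\subset D_j\subset D_{j-1}$ for $j\ge2$. Within a phase this follows from $\|e_j-e_{j-1}\|+\delta_j\le\delta_{j-1}$. At the start of a phase it follows from $D_j\subset K+B(0,\delta_{j-1})$.

Let $\pi^j=\prox_{G_j}s^j$. If $s^j\in K$, then $\pi^j=s^j\in K$. If $s^j\notin D_j$, then $G_j(\pi^j)>0$. Indeed, $G_j(\pi^j)=0$ would give $\pi^j\in D_j$ and $0\le G_j\le\|\cdot-\pi^j\|^2$. Then $\partial G_j(\pi^j)=\{0\}$, and so $s^j=\pi^j\in D_j$. We can therefore choose $\alpha_{j+1}\in(0,\alpha_j]$ so small that
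\begin{equation}\label{eq:cons}
\alpha_{j+1}\dist(\pi^j,K)^2\le G_j(\pi^j)
\end{equation}
holds with probability at least $1-2^{-j}/10$. This completes stage $j$.

\medskip
\noindent\textbf{Claim 1.} \emph{Carry out infinitely many stages, with any phase lengths, possibly with an endless last phase. The Moreau envelope $f$ of $G=\sup_jG_j$ belongs to $\mathcal F$, and $\operatorname{argmin}f=\bigcap_jD_j$. With probability at least $0.9$, the run of the method on $f$ coincides with the simulated run that has the same seed.}

The function $G$ is convex and $0\le G\le\dist(\cdot,K)^2$, so it is continuous. Its zero set is $\bigcap_jD_j$, and Lemma~\ref{lem:moreau} gives the first assertion. With probability at least $0.9$, \eqref{eq:cons} holds for all $j$. On this event, for $i>j$,
\[
\alpha_i\dist(\pi^j,D_i)^2\le\alpha_{j+1}\dist(\pi^j,K)^2\le G_j(\pi^j).
\]
Thus $G(\pi^j)=G_j(\pi^j)$, while $G\ge G_j$ everywhere. It follows that $\prox_Gs^j=\pi^j$, so $f(s^j)=f_j(s^j)$ and $\nabla f(s^j)=\nabla f_j(s^j)$. By induction the two runs coincide.

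\medskip
\noindent\textbf{Claim 2.} \emph{A phase of sign $-$ can be ended at a stage $j$ at which $\mathbb P(\|\hat x^j\|<r/3)\ge0.8$ in the simulated run. A phase of sign $+$ can be ended at a stage at which $\mathbb P(\|\hat x^j\|>2r/3)\ge0.8$.}

Consider continuing the phase forever. The nested balls $B(e_j,\delta_j)$ shrink to a point $e$ of the ball $B^\pm$ with which the phase began. During the phase, $K[e]\subset D_j\subset K[e]+B(0,2\delta_j)$, so $\bigcap_jD_j=K[e]$. By (iii), the outputs on the resulting $f$ converge almost surely to a point of $\Sol(K[e])$. By Lemma~\ref{lem:geo}, the probability of the stated event in the run on $f$ tends to one. By Claim 1, its probability in the simulated run is at least $0.8$ at some stage $j$ of the phase. This last probability depends only on stages $1,\dots,j$, so we may end the phase there.

\medskip
End every phase as in Claim 2, and let $f\in\mathcal F$ be the resulting function. By Claim 1, in the run on $f$ each of the inequalities
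\[
\mathbb P(\|\hat x^j\|<r/3)\ge0.7,\qquad\mathbb P(\|\hat x^j\|>2r/3)\ge0.7
\]
holds for infinitely many $j$. By (iii), $\|\hat x^j\|$ converges almost surely to a random variable $\ell$. Then $\mathbb P(\ell\le r/3)\ge0.7$ and $\mathbb P(\ell\ge2r/3)\ge0.7$, which is impossible.
\end{proof}

\section{Examples}\label{sec:ex}
The following examples are analytic and show the range of the theorems.

\begin{example}
Let $H=H_0\times\mathbb R$, with $H_0$ a Hilbert space, and let $S(x,t)=(x,1)$. This operator is neither strictly monotone nor coercive. For $z=(x,t)$ and $p=(x',t')$ we have $\langle Sz-Sp,z-p\rangle=\|x-x'\|^2$, which gives (R2). The equations in (R1) force first $x=x'$ and then $t=t'$. So $S$ is rotund everywhere, and Theorem~\ref{thm:main}(b) applies to all $C,A,T$ satisfying (C1)--(C3).
\end{example}

\begin{example}
Let $\chi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing with $\chi(0)=0$. Put $Sx=\chi(\|x\|)x/\|x\|$ and $S0=0$. For nonzero $x$ and $p$,
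\[
\langle Sx-Sp,x-p\rangle=\big(\chi(\|x\|)-\chi(\|p\|)\big)\big(\|x\|-\|p\|\big)+\Big(\frac{\chi(\|x\|)}{\|x\|}+\frac{\chi(\|p\|)}{\|p\|}\Big)\big(\|x\|\|p\|-\langle x,p\rangle\big),
\]
and both terms are nonnegative. Let $Sp\ne0$. The equations in (R1) give $\|p\|^2=\langle x,p\rangle=\|x\|\|p\|$, so $x=p$. The hypotheses of (R2) give $\|x_n\|\to\|p\|$, so $x_n\to p$. Thus $S$ is rotund and Theorem~\ref{thm:main}(a) applies. This family includes the non-Lipschitz operators $\|x\|^{\beta-2}x$ for $1<\beta\ne2$. It also includes $I-P_{B(0,1)}$, for which $\Sol(F)$ can be infinite.
\end{example}

\begin{example}
Let $H=L^2([0,1])$ and $(Sx)(t)=tx(t)$. This operator is bounded, linear, self-adjoint and strictly monotone. So (R1) holds everywhere, and (HVIP) has exactly one solution for each $f\in\mathcal F$. For $p\ne0$, however, the functions $x_n=p+\sqrt n\,\mathbf 1_{[0,1/n]}$ satisfy
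\[
x_n\rightharpoonup p,\qquad\|x_n-p\|=1,\qquad\langle Sx_n-Sp,x_n-p\rangle=\frac1{2n}.
\]
Hence (R2) fails. By Theorem~\ref{thm:exact}, no method converges in norm to the unique solution for all $f\in\mathcal F$. Corollary~\ref{cor:all} still applies to each individual problem.
\end{example}

\begin{example}
Let $H=C=\mathbb R^2$, $A=0$, $T=I$ and $S(x_1,x_2)=(-x_2,x_1)$, so that $\Sol(F)=\{0\}$. The iterates of (IEGM) satisfy $\|x^{k+1}\|\ge\|u^k\|\ge\|x^k\|-\zeta_k$. They stay away from the solution if $\|x^1\|>\sum_k\zeta_k$. Algorithms~\ref{alg:1} and~\ref{alg:2} with \eqref{eq:par} converge to it, by case (c).

More generally, let $H=\mathbb R^n$, let $C,A,T$ be semialgebraic, and let $T$ be continuous. The \L ojasiewicz inequality for $E$ gives the error bound of Corollary~\ref{cor:all}(ii). So, under (C1)--(C4), the choice \eqref{eq:par} works for every monotone $S$.
\end{example}

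\section{Conclusions}\label{sec:end}
The strong monotonicity and Lipschitz continuity of the selection operator in the theorems of Tan, Liu and Qin can be replaced by (C4) and rotundity. The price is a Tikhonov term and finitely many restarts. In dimension at least three, the resulting algorithms converge in norm on all problems for every operator satisfying (C4) for which any first-order method does. For the remaining operators they converge when the Tikhonov parameter decreases slowly enough, and an explicit choice suffices under very weak error bounds. We have not derived convergence rates, and our proof of necessity does not cover dimension two.

\end{document}
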